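# The Limits of Caching with Bounded Metadata under Shot Noise Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** To profit from a popular content, a cache must notice it before its popularity fades, using the little metadata it can afford. We study how this limits caching under the Shot Noise Model (SNM), assuming non-increasing popularity profiles and a fixed positive share of one-time requests. We give an explicit upper bound on the hit probability of a cache of size $C$. It covers every *list policy*, which remembers at most $M$ content names and any statistics about them, and every policy with $M$ bits of state whose directory has false-match probability $O(1/C)$. We then analyze a parameter-free policy in which an LRU list feeds a CLOCK ring. On every such traffic, up to an additive $O(1/C)$, it is within a constant factor of all list policies with $O(C)$ names, and within a factor $O(\log C)$ of all the above policies with $O(C\log C)$ bits. The constants are large. For small caches, a common bounded profile and Pareto volumes of exponent $\beta$, the optimal list policy has phase transitions at $\beta=2$ and $\beta=3$. For $2<\beta<3$ and $M=C$ we obtain its hit probability with the exact leading constant.

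## I. Introduction

Many content caches screen an object before granting it a lasting place. The reason lies in the traffic: most contents attract very few requests, and the others are popular for a limited time.

Traverso et al. [1] captured both facts in the SNM, where each content has a birth time, a mean request volume $V$ and a popularity profile $\lambda$, with life-span $L=1/\int\lambda^2$. They found that a small Least Recently Used (LRU) cache is governed by the ratio $V^2/L$. They also observed that barring unpopular and long-lived classes of contents can shrink the required cache by more than an order of magnitude.

Their filter is told the class of each content, and they left aside the question of how to do without this information. We ask what *any* blind policy can achieve, and whether a simple policy achieves it.

### A. The necessity of accounting for metadata

Most analyses under dynamic popularity concern a given policy. Che's approximation for LRU was justified under the SNM in [2], [3], and approximate models of several admission rules appear in [4]. CLOCK with counters has recently been approximated under renewal traffic [5]. Such results cannot exclude a much better policy.

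The optimality results closest to ours place no limit on metadata. For rectangular profiles, Leconte et al. [6] found an asymptotically optimal policy, which knows the age and request count of every live content. The hazard-rate bound of [7] likewise conditions on the history of every content. A small cache cannot keep such records. Deployed designs keep a short list of names [8], [9] or a sketch [10]. We shall see that this restriction can change even the exponent with which the hit probability scales.

The closest memory lower bounds concern the *needle problem* in data streams. Detecting one item that appears with probability $p$ among $n$ otherwise uniform samples requires $\Omega(1/(p^2n))$ bits [11], [12], and looking for repeats in a sliding window nearly achieves this. Our converse adapts the information measure of [13], also used in [12], to continuous time and arbitrary profiles. A change of behavior at Zipf exponent $1/2$, which corresponds to $\beta=2$, is familiar from frequent-item sketches [14].

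A cache faces more than one detection problem. It must find many contents with unknown and different time scales, retain them, and release them, while they compete for the same slots. We know of no earlier characterization of the resulting optimum.

### B. Paper contributions

Let $\eta$ be the fraction of requests addressed to contents that are requested only once.

**(C1)** We bound the hit probability of every policy with $M$ names or $M$ bits. For arbitrary profiles, the bound depends on a profile only through the life-span defined in [1] (Theorem 1).

**(C2)** For non-increasing profiles and any joint law of volumes and profiles, we determine the best hit probability of list policies with $O(C)$ names, up to a factor $O(1/\eta)$ and an additive $O(1/C)$. One policy, which knows nothing about the traffic, attains it (Theorem 2 and Corollary 1).

**(C3)** For small caches, a common bounded non-increasing profile and Pareto volumes, we find the optimal scaling law for list policies. For $\beta<3$ we also find how many names are needed to replace a priori information (Corollary 2).

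**(C4)** In the same setting, for $2<\beta<3$, we obtain the exact asymptotic optimum with $C$ names (Theorem 3) and the impact of geographical locality on independent edge caches (Corollary 3).

No result relies on Che's approximation.

## II. Traffic model and caching policies

### A. Shot noise traffic

Contents are born at the points of a Poisson process of rate $\gamma$ on $\mathbb R$. They carry i.i.d. marks $(V,\lambda)$, where $\lambda$ is a probability density on $[0,\infty)$ and $0<\mathbb E[V]<\infty$. Each content also has an independent *name*, uniform on $[0,1]$.

A content born at $\tau$ is requested according to a Poisson process of intensity $r(t-\tau)$, where $r=V\lambda$ vanishes at negative ages. Note that $\int r^2=V^2/L$. We set

$$\Lambda=\gamma\,\mathbb E[V],\qquad \eta=\frac{\mathbb E[Ve^{-V}]}{\mathbb E[V]},\qquad \Lambda_1=\eta\Lambda .$$

A *one-timer* is a content with exactly one request. By the marking and displacement theorems, requests for one-timers form a Poisson process of rate $\Lambda_1$, independent of all other requests. They are common in practice: the class statistics tabulated in [1] imply that at least 23% of the requests in each of four YouTube traces are for videos seen once in that trace.

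### B. Policies with bounded metadata

A policy starts empty at time 0. It caches at most $C$ contents, chosen on the basis of past requests and private randomness. It may know the law of the traffic, read a clock, and fetch contents at no cost. We restrict its memory in one of two ways.

A **list policy with $M$ entries** holds at most $M$ names, including those of all cached contents. A name can enter the list only when it is requested. At each request the policy learns the time and which entry, if any, matches. It uses names in no other way, but it may keep unlimited further data. This class includes LRU, in-cache LFU, $k$-LRU, 2Q, ARC, S3-FIFO, and learned policies based on the request histories of listed contents.

A **bit policy with $M$ bits** has a state $S_t$ in a set of at most $2^M$ elements. A request for name $x$ at time $t$ changes the state from $s$ to $f(t,s,x)$, for an arbitrary measurable $f$. Further transitions may occur at a locally finite set of preassigned times. Each state $s$ has a *directory* $D(s)\subset[0,1]$ of measure at most $\varepsilon$, and the names of cached contents lie in $D(S_t)$. Thus $\varepsilon$ bounds the probability of a false match. All these objects may depend on an unlimited read-only random seed. This class allows Bloom filters and arbitrary sketches.

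For list policies we put $\varepsilon=0$.

The hit probability $p_{\rm hit}$ is the limit of $\mathbb E[\text{hits in }(0,T]]/(\Lambda T)$. Our upper bounds hold for the upper limit, and our lower bounds for the lower limit. We write $p^*(C,M)$ for the supremum of $p_{\rm hit}$ over list policies.

### C. The LRU-CLOCK policy

Let $M\ge C$ be even. The policy keeps a *window*, which is an LRU list of $M/2$ names, and a *ring* of $n=C/2$ slots with a rotating hand. Each slot has a counter in $\{0,\dots,C\}$, initially 0. The cache holds the contents in the ring and the $C/2$ most recent contents in the window. A request for $x$ is processed as follows.

1. If $x$ is in the ring, its counter increases by one, unless it already equals $C$.
2. Otherwise, if $x$ is in the window, the hand makes steps until $x$ is placed. In one step, a positive counter under the hand is decremented, while a slot with counter 0 is given to $x$ with counter 1. In either case the hand then advances by one slot.
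3. In all cases, $x$ goes to the front of the window.

A request in case 1 or 2 is a *match*, and $p_{\rm match}$ is defined like $p_{\rm hit}$. For $M=C$, matches and hits coincide. For $M>C$, every match is a hit either for this policy or for an LRU cache of size $M/2$.

The ingredients are standard. Probationary lists appear in [8], [9], the ring is the generalized CLOCK [15], and its decrements resemble those of [16]. Our contribution is the guarantee.

## III. Optimal caching under SNM

### A. Main results

Suppose that $r$ is non-increasing. For $\rho>0$, call an age $u$ *hot* if $r(u)>\rho$, and let $r_\rho=r\,\mathbb I_{\{r>\rho\}}$. Define

$$A_\rho=\int r_\rho,\qquad J_\rho(w)=\iint_{0<v-u\le w}r_\rho(u)\,r_\rho(v)\,du\,dv .$$

These are the mean number of hot requests and the mean number of pairs of them at distance at most $w$. Put

$$F_\rho(w)=\min\{A_\rho,\ (1+A_\rho)J_\rho(w)\},$$

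$$\Phi(C,M)=\frac1\Lambda\inf_{\rho>0}\Big\{\rho C+\gamma\,\mathbb E\big[F_\rho(M/\Lambda)\big]\Big\}.\tag{1}$$

The term $\rho C$ bounds what $C$ slots can earn from contents that are not hot. The second term counts hot requests, discounted by the chance that the content reveals itself through a close pair. Letting $\rho\to0$ shows that $\Phi\le1$.

**Theorem 1.** *Consider a cache of size $C$ run by a list policy with $M\ge1$ entries or a bit policy with $M\ge1$ bits. For arbitrary profiles,*

$$p_{\rm hit}\le3\varepsilon+\frac1{\mathbb E[V]}\,\mathbb E\Big[\min\Big\{V,\ 6(1+V)\frac{MV^2}{\eta\Lambda L}\Big\}\Big].\tag{2}$$

*For non-increasing profiles,*

$$p_{\rm hit}\le3\varepsilon+\frac{67}{\eta}\,\Phi(C,M).\tag{3}$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *Let the profiles be non-increasing, let $M\ge C$ be even, and put $\kappa=2^{-22}$. Then LRU-CLOCK satisfies*

$$p_{\rm match}\ge\kappa\,\Phi(C,M)-1/C .\tag{4}$$

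*For $M=C$ it also has a version that is a bit policy with $O(C\log C)$ bits, $\varepsilon\le C^{-2}$ and $p_{\rm hit}\ge\kappa\Phi(C,C)-3/C$.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *Let the profiles be non-increasing, let $C$ be even, and let $p_{\rm LC}$ be the hit probability of LRU-CLOCK with $C$ names. Every policy with cache size $C$ and $M\ge C$ entries or bits satisfies*

$$p_{\rm hit}\le3\varepsilon+\frac{67}{\kappa\eta}\,\frac MC\Big(p_{\rm LC}+\frac1C\Big).$$

*Proof:* Lemma 1(a) in Appendix A gives $\Phi(C,M)\le(M/C)\,\Phi(C,C)$. Combine (3) and (4). ∎

**Remark.** The competing policy may be designed for the particular traffic, whereas LRU-CLOCK is the same for all. The ratio $V^2/L$ arose in [1] from a linearization of the LRU formula. By (2), *it limits every policy with bounded metadata, whatever the shape of the profile*.

For comparison, an LRU cache of size $k$ satisfies

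$$p_{\rm LRU}(k)\le\frac1{\mathbb E[V]}\,\mathbb E\Big[\min\Big\{V,\frac{kV^2}{\Lambda_1L}\Big\}\Big].\tag{5}$$

Indeed, a hit needs two requests for one content separated by fewer than $k$ one-timers. Pairs at distance $t$ have density $\int r(u)r(u+t)\,du\le V^2/L$, and $\int_0^\infty\Pr\{\mathrm{Poisson}(\Lambda_1t)<k\}\,dt=k/\Lambda_1$.

### B. Small-cache regime

For the rest of this section, all contents share a fixed bounded non-increasing profile, and $\Pr\{V>v\}=(V_{\min}/v)^\beta$ for $v\ge V_{\min}$, with $\beta>1$. Put

$$c=\frac{C}{\gamma L},\qquad m=\frac{M}{\gamma L}.$$

The *small-cache regime* is the limit $c\to0$ with $Cc\to\infty$. The symbol $\asymp$ hides constants that depend only on $\beta$, $V_{\min}$ and $\lambda$.

**Corollary 2.** *In the small-cache regime,*

$$p^*(C,C)\asymp\begin{cases}c^{1-1/\beta},&1<\beta\le2,\\ c^{(\beta-1)/2},&2<\beta<3,\\ c\ln(1/c),&\beta=3,\\ c,&\beta>3.\end{cases}$$

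*For $1<\beta<3$, uniformly in $M\ge C$,*

$$p^*(C,M)\asymp\min\big\{c^{1-1/\beta},\ m^{(\beta-1)/2}\big\}.\tag{6}$$

*Proof:* Let $w=M/\Lambda$. We have $A_\rho\le V\,\mathbb I_{\{V\lambda(0)>\rho\}}$ and $J_\rho(w)\le wV^2/L$. Conversely, fix $u_0>0$ with $\lambda(u_0)>0$. If $V\lambda(u_0)>\rho$ and $w\le1$, the ages in $[0,u_0]$ give $A_\rho=\Omega(V)$ and $J_\rho(w)=\Omega(wV^2)$. Hence, for $w\le1$ and any law of $V$,

$$\Lambda\Phi\asymp\inf_{y>0}\Big\{yC+\gamma\,\mathbb E\big[\min\{V,(1+V)wV^2\};\,V>y\big]\Big\},\tag{7}$$

and the upper bound holds for all $w$.

For Pareto volumes this reads $\Phi\asymp\inf_y\{cy+\Psi(y)\}$, where $\Psi(y)=\mathbb E[V\min\{1,mV^2\};V>y]$.

- For $\beta<3$, we have $\Psi(y)\asymp\min\{y^{1-\beta},m^{(\beta-1)/2}\}$, so $\Phi$ has the order in (6).
- For $\beta=3$ and $m=c$, we have $\Psi(y)\asymp c\ln(1/c)$ when $y\le c^{-1/4}$, and $cy\ge c^{3/4}$ otherwise.
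- For $\beta>3$ and $m=c$, we have $\Psi(y)\asymp c$ when $y\le1$, and $cy\ge c$ otherwise.

In all cases $C\Phi\to\infty$. Theorems 1 and 2 therefore give all the upper bounds, and the lower bounds for $M=C$. The latter also settle (6) for $\beta\le2$.

For $2<\beta<3$, discard entries so that $m\le c^{2/\beta}$. By (4), $p_{\rm match}=\Omega(m^{(\beta-1)/2})$. By (5), matches that are not hits have probability $O(m)$, which is negligible. ∎

**Remark.** Even a policy that is told the parameters of every content has hit rate at most $\rho C+\gamma\mathbb E[A_\rho]$, and hence $p_{\rm hit}=O(c^{1-1/\beta})$. There are thus three regimes.

- For $\beta\le2$, storage is the bottleneck. A priori information is worth only a constant factor.
- For $2<\beta<3$, metadata is the bottleneck. Reaching the order $c^{1-1/\beta}$ takes $\Theta(c^{-(1-2/\beta)})$ names per cached content.
- For $\beta>3$, no list policy with $O(C)$ names improves on the order $c$ found for LRU in [1].

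By (5), LRU loses a power of $c$ for every $\beta<3$.

### C. The exact optimum for $2<\beta<3$

The constants in Theorems 1 and 2 are not optimized. In the middle regime the gap between the two theorems can be closed. Let $q(u)=\int_0^u\lambda^2$.

**Theorem 3.** *In the small-cache regime, for $2<\beta<3$,*

$$p^*(C,C)\sim\Gamma\Big(\frac{3-\beta}2\Big)\Big(\frac{V_{\min}^2\,C}{\Lambda}\Big)^{\frac{\beta-1}2}\int_0^\infty\lambda(u)\,q(u)^{\frac{\beta-1}2}\,du .\tag{8}$$

*Let LRU-CLOCK have $\lceil\delta C\rceil$ ring slots, and use the remaining slots for a fully cached window. Then it asymptotically attains (8) up to a factor that tends to 1 as $\delta\to0$.*

*Proof:* See Appendix D. ∎

For example, take $\beta=2.5$, $\mathbb E[V]=3$ and a uniform profile. The optimum is then about $2.2\,c^{3/4}$, while the LRU formula of [1] gives $1.8\,c$.

### D. Geographical locality

Split the storage among $K$ edge caches, each running its own list policy with $C/K$ slots and entries. As in [1], traffic is *fully localized* if each content is assigned to one uniformly chosen cache. It is *unlocalized* if each request chooses a cache uniformly and independently.

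**Corollary 3.** *Let $2<\beta<3$, $c\to0$ and $Cc/K^2\to\infty$. Uniformly in $K$, the best hit probability is of order $c^{(\beta-1)/2}$ for fully localized traffic. For unlocalized traffic it is of order*

$$c/K+(c/K^2)^{(\beta-1)/2}.$$

*Proof:* Localization divides both $C$ and $\gamma$ by $K$, so Corollary 2 applies with the same $c$.

Without localization, a cache sees birth rate $\gamma$ and volumes $V'=V/K$, and $\eta$ does not decrease. By (7), its $\Phi$ has the order of

$$\inf_{y>0}\Big\{cy+K\,\mathbb E\big[\min\{V',(1+V')cV'^2\};\,V'>y\big]\Big\}.$$

Letting $y\to0$ gives the upper bound. For the lower bound, either $y\ge1/K$, so that $cy\ge c/K$, or the contents with $V>1$ contribute $\Omega(c/K)$. Likewise, either $y\ge c^{-1/2}$, so that $cy\ge c^{1/2}$, or the contents with $V'>c^{-1/2}$ contribute $\Omega((c/K^2)^{(\beta-1)/2})$. Since $(C/K)\Phi\to\infty$, Theorems 1 and 2 conclude the proof. ∎

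**Remark.** While the second term dominates, $K$ unlocalized caches need order $K^2$ times the total storage of one pooled cache to match its hit probability. The LRU formula of [1] predicts only a factor $K$.

## IV. Conclusions

Under the SNM with non-increasing profiles and a fixed share of one-timers, formula (1) gives the best hit probability of list policies with $O(C)$ names, up to a constant factor and an additive $O(1/C)$. The design that attains it is simple: admit a content upon a quick repeat, then let its hits pay for its slot. Sketches with $O(C\log C)$ bits gain at most a further logarithmic factor, apart from false matches.

Three questions remain open: whether that logarithmic factor is necessary, what the optimum is for general traffic when $M\gg C$, and what it is for profiles that rise before they decay.

## Appendix A. Preliminaries

We use two standard facts about Poisson processes [17]. The *Mecke formula* says that the expected sum over points, or over ordered pairs of distinct points, is obtained by adding those points to the process and integrating against the intensity. The *Harris inequality* says that two increasing (or two decreasing) square-integrable functions are non-negatively correlated. It also holds for independent Bernoulli variables.

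For an integrable intensity $r$, put

$$\chi(t)=\int r(u)r(u+t)\,du,\qquad J(w)=\int_0^w\chi,\qquad R(w)=\int_0^wr .$$

By the Cauchy–Schwarz inequality, $\chi(t)\le\int r^2$.

**Lemma 1.** *Let $r$ be non-increasing on $[0,\infty)$.*

*(a) The function $\chi$ is non-increasing, and $J(kw)\le kJ(w)$ for $k\ge1$.*

*(b) $J(w)\ge R(w)^2/2+w\int_w^\infty r^2$.*

*(c) Restricting $r$ to the initial interval that carries half its mass reduces $J(w)$ by a factor of at most 4.*

*(d) A Poisson process of intensity $r$ has two points within distance $w$ with probability at least $\min\{1,J(w)\}/8$.*

*Proof:* Part (a) is immediate. For (b), split $J(w)=\int r(v)\int_{v-w}^vr(u)\,du\,dv$ at $v=w$.

For (c), let $u(x)$ be the age at which mass $x$ has accumulated. Then $J(w)$ is the area of $\{y<x:u(x)-u(y)\le w\}$. Since $u$ is convex and increasing, $u(x/2)-u(y/2)\le u(x)-u(y)$. Halving both coordinates therefore maps this set into the corresponding set for the first half.

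For (d), the number of close pairs has mean $J=J(w)$. Its second moment is

$$J+J^2+\int r(u)\Big(\int_{|v-u|\le w}r(v)\,dv\Big)^2du\le J+J^2+4JR(w).$$

By (b), $R(w)\le\sqrt{2J}$. The probability is thus at least $J/(1+J+4\sqrt{2J})\ge\min\{1,J\}/8$. ∎

For probability laws $P,Q$ with densities $p,q$, put

$$\Delta(P,Q)=\int\frac{(p-q)^2}{2(p+q)} .$$

This is symmetric, and it satisfies $\Delta\le1$ and $\Delta\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. Since $(p-q)^2/(p+q)\ge p-3q$, every event $E$ satisfies

$$P(E)\le3Q(E)+2\Delta(P,Q).\tag{9}$$

The next lemma is a variant of the subadditivity of the Hellinger distance [18]. We include a proof.

**Lemma 2.** *Let $P,Q$ be the laws of two Markov chains $(Y_1,\dots,Y_{k+1})$ on a finite set, with the same initial law and with kernels $P_j,Q_j$. For every event $E$,*

$$P(E)\le3Q(E)+8\sum_{j=1}^k\mathbb E_Q\min\big\{1,\mathrm{KL}\big(P_j(Y_j,\cdot)\,\|\,Q_j(Y_j,\cdot)\big)\big\}.$$

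*Proof:* Let $\psi(z)=2z/(1+z)$, and let $Z_j$ be the likelihood ratio of the first $j$ states. Then $\psi(Z_1)=1$ and $\Delta(P,Q)=1-\mathbb E_Q\psi(Z_{k+1})$.

Suppose that $Z_j=z>0$ and that the next state has laws $p$ and $q$. Under $Q$, the expected decrease of $\psi$ is

$$\psi(z)-\sum\frac{2zpq}{q+zp}=\frac{2z^2}{(1+z)^2}\sum\frac{(p-q)^2}{q+zp}\le4\Delta(p,q),$$

because $q+zp\ge\min\{1,z\}(p+q)$. For $z=0$ there is no decrease. Sum over $j$ and apply (9). ∎

## Appendix B. Proof of Theorem 1

### A. Reduction to one content

Add to the traffic a *tagged* content with birth time $\tau$, intensity $r$ of mass $A$, and a uniform name. The run without it is the *null run*. Let $h(\tau)$ be its expected number of hits in $(0,T]$, and put

$$\bar h(r)=\limsup_{T\to\infty}\frac1T\int h(\tau)\,d\tau .$$

For every $T$ we have $T^{-1}\int h\le A$. The Mecke formula and Fatou's lemma thus give $\Lambda p_{\rm hit}\le\gamma\,\mathbb E[\bar h(r)]$.

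Now let the profiles be non-increasing. Given all birth times and marks, a cached content that is not hot earns hits at rate at most $\rho$. Hot ages form an initial interval, so hot hits are unaffected if $r$ is replaced by $r_\rho$. Hence

$$\Lambda p_{\rm hit}\le\rho C+\gamma\,\mathbb E[\bar h(r_\rho)].$$

Put $w_1=M/\Lambda_1$. We shall prove that

$$\bar h(r)\le3\varepsilon A+6(1+A)\,w_1\!\int r^2\tag{10}$$

for every $r$, and that

$$\bar h(r)\le3\varepsilon A+67(1+A)\,J(w_1)\tag{11}$$

for non-increasing $r$ of bounded support. Together with $\bar h\le A$ and $J(w_1)\le J(M/\Lambda)/\eta$, these imply (2) and (3).

### B. Bit policies

Condition on the seed and on all requests of the null run other than those for one-timers. The null run is then a finite Markov process, driven by the one-timers and by finitely many deterministic transitions in $(0,T]$.

Let $P_{a,b}(s,\cdot)$ be the law of $S_{b-}$ given $S_a=s$. With $X$ an independent uniform name, put

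$$\pi_a=P_{a,b}(S_a,\cdot),\qquad\pi_a^+=P_{a,b}(f(a,S_a,X),\cdot).$$

Let $H$ denote entropy in nats. The function $a\mapsto\mathbb EH(\pi_a)$ takes values in $[0,M\ln2]$ and is continuous across deterministic transitions. Between them, $\pi_a$ jumps to $\pi_a^+$ at rate $\Lambda_1$. By the backward equation, it drifts with velocity $-\Lambda_1\mathbb E_X[\pi_a^+-\pi_a]$. Hence, for almost every $a$,

$$\begin{aligned}\frac d{da}\mathbb EH(\pi_a)&=\Lambda_1\mathbb E\big[H(\pi_a^+)-H(\pi_a)-\nabla H(\pi_a)\cdot(\pi_a^+-\pi_a)\big]\\&=-\Lambda_1\mathbb E\,\mathrm{KL}(\pi_a^+\|\pi_a).\end{aligned}$$

It follows that $\Lambda_1\int_0^b\mathbb E\,\mathrm{KL}(\pi_a^+\|\pi_a)\,da\le M\ln2$. If some probabilities vanish, mix both laws with weight $\delta$ of the uniform law and let $\delta\to0$. The inequality persists by Fatou's lemma and lower semicontinuity.

Let $g(a,b)=\mathbb E\min\{1,\mathrm{KL}(\pi_a^+\|\pi_a)\}$, averaged also over the conditioning. Then

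$$0\le g\le1,\qquad\int_0^bg(a,b)\,da\le w_1\ln2.\tag{12}$$

Next fix the tagged name $x$ and the tagged request times $a_1<a_2<\cdots$ in $(0,T]$. Under the same conditioning, the states $Y_j=S_{a_j-}$ form a Markov chain. Its kernels are $P_{a_j,a_{j+1}}(f(a_j,s,x),\cdot)$ with the tagged content, and $P_{a_j,a_{j+1}}(s,\cdot)$ in the null run.

A hit at $a_{k+1}$ requires $x\in D(Y_{k+1})$. In the null run this has probability at most $\varepsilon$, on average over $x$. By Lemma 2, the probability of this hit, given the tagged times, is at most

$$3\varepsilon+8\sum_{j\le k}g(a_j,a_{j+1}).$$

Sum over the tagged requests. A pair $(a,b)$ is counted at most once for $b$ and once for each later request. By the Mecke formula and integration over $\tau$,

$$\int h(\tau)\,d\tau\le3\varepsilon AT+8(1+A)\iint_{0<a<b\le T}\chi(b-a)\,g(a,b)\,da\,db .$$

Since $\chi\le\int r^2$ and $8\ln2<6$, (12) gives (10). If $\chi$ is non-increasing, (12) bounds the inner integral by $\int_0^{w_1}\chi=J(w_1)$, which gives (11).

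### C. List policies

Say that the tagged content is *recognized* when it is requested while its name is listed. Let $d(\tau)$ be the probability that this happens in $(0,T]$. No hit precedes the first recognition, and at most $A$ requests follow it on average. Thus $h(\tau)\le(1+A)\,d(\tau)$.

In the *shadow run*, every tagged request receives its own fresh name. The policy makes the same observations in the real and shadow runs until the first recognition. Call two requests $a<b$ of the shadow run *linked* if the name of $a$ is listed just before $b$. Recognition occurs exactly when two tagged requests are linked.

Now let $g(a,b)$ be the probability that a one-timer added to the null run at time $a$ is listed just before $b$. By the Mecke formula, $\Lambda_1\int_0^bg(a,b)\,da$ is the mean number of listed one-timers. Therefore $\int_0^bg(a,b)\,da\le w_1$.

Put $\nu(t)=r(t-\tau)$ on $(0,T]$ and $e(\tau)=\int\nu^2/\Lambda_1$. We modify the traffic twice.

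1. Replace $\nu$ by $\nu_1=\min\{\nu,\Lambda_1\}$. This removes a request with probability at most $e(\tau)$.
2. Lower the rate of one-timers to $\Lambda_1-\nu_1$. With $y=\nu_1/\Lambda_1$, the KL divergence of the new law from the old is $\int\Lambda_1[(1-y)\ln(1-y)+y]\le\int\Lambda_1y^2\le e(\tau)$.

In the modified traffic, tagged requests and one-timers together form a Poisson process of rate $\Lambda_1$. The shadow run thus has the law of the null run. Given that run, a point $t$ of this process is tagged independently with probability $\nu_1(t)/\Lambda_1$. A union bound over linked pairs and (9) give

$$d(\tau)\le3e(\tau)+3\iint_{0<a<b\le T}\nu(a)\nu(b)\,g(a,b)\,da\,db .$$

Integrating over $\tau$ and using $M\ge1$, we obtain

$$\int d(\tau)\,d\tau\le6Tw_1\int r^2,\tag{13}$$

which proves (10).

To prove (11) we smooth the initial peak of $r$. Write $J=J(w_1)$ and $R=R(w_1)$. If $J>1/2$, then (11) follows from $\bar h\le A$. Otherwise $R\le1$ by Lemma 1(b). Define

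$$\tilde r(u)=\begin{cases}R/w_1,&0\le u<2w_1,\\ r(u-w_1),&u\ge2w_1.\end{cases}$$

Its mass is $A+R$, and $w_1\int\tilde r^2\le4J$ by Lemma 1(b).

Let $\tau$ be uniform on $[\sigma,\sigma+w_1)$. Two or more requests occur at ages below $w_1$ with probability at most $R^2/2\le J$. Outside this event, all request times $a_j$ after the first satisfy $r(a_j-\tau)\le\tilde r(a_j-\sigma)$. For the first request, the average of $r(a_1-\tau)$ over $\tau$ is at most $\tilde r(a_1-\sigma)$.

Outside that event, the density of the request times is therefore at most $e^{-A}\prod_j\tilde r(a_j-\sigma)$. This is $e^R$ times their density for a content of intensity $\tilde r$ born at $\sigma$. If $\tilde d$ is the recognition probability of that content, then

$$\frac1{w_1}\int_\sigma^{\sigma+w_1}d(\tau)\,d\tau\le J+e^R\,\tilde d(\sigma).$$

The left side vanishes outside an interval of length $T+O(1)$. Integrating over $\sigma$ and applying (13) to $\tilde r$ gives $\limsup T^{-1}\int d\le(1+24e)J\le67J$. This proves (11). ∎

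## Appendix C. Proof of Theorem 2

The argument is a dichotomy. If the hand moves fast, there are many matches, because matches pay for its steps. If it moves slowly, hot contents stay in the ring once they enter it.

Write $\Phi=\Phi(C,M)$. We may assume $C\Phi\ge2^{22}$. Set

$$\rho=\frac{\Lambda\Phi}{2C},\qquad w=\frac M{8\Lambda},\qquad\ell=\frac{16}\Phi,\qquad\theta=\frac2\rho .$$

Then $16\le\ell\le C$ and $w\rho\ell\ge1$. By (1) and Lemma 1(a),

$$\gamma\,\mathbb E[F_\rho(w)]\ge\tfrac18(\Lambda\Phi-\rho C)=\Lambda\Phi/16.\tag{14}$$

A *collision* is a request preceded within time $w$ by a request for the same content. It is *clean* if fewer than $M/2$ requests for other contents occur in the preceding $w$ time units. A clean collision after time $w$ is a match, and it leaves the content in the ring with a positive counter. By the Mecke formula and Markov's inequality, a collision is clean with probability at least $3/4$, given all requests for its content.

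### A. Blocks

Cut the hot ages of each content into consecutive *blocks*. Use one block if $0<A_\rho\le2\ell$, and $\lfloor A_\rho/\ell\rfloor$ blocks of equal mass if $A_\rho>2\ell$. Every block has mass $B\le2\ell$ and duration at most $2\ell/\rho=\ell\theta$.

If a content has several blocks, then $B\ge\ell$, and those of duration at most $\ell w/4$ are called *short*. All other blocks, including single ones, are *regular*.

A short block splits into at most $\ell/4+1$ intervals of length at most $w$. In each interval, every request but the first is a collision. The block thus has at least $B-\ell/4-1\ge B/2$ collisions on average.

Split a regular block into two halves of equal mass. Its *anchor* $a$, if there is one, is the first request that completes a pair at distance at most $w$ inside the first half. Let $N(a,u)$ count the requests for the content in $(a,u)$. The block is *steady* if

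$$1+N(a,u)\ge(u-a)/\theta\quad\text{for all }u>a\text{ in the block}.\tag{15}$$

The *value* $Y$ of a steady block is one plus the number of requests in its second half. Any other regular block has value 0.

After the anchor, $\exp\{(u-a)/\theta-N(a,u]\}$ is a supermartingale, because the request rate exceeds $\rho$ and $1/\theta\le\rho(1-1/e)$. By the maximal inequality, the block is steady with conditional probability at least $1-1/e$. The Harris inequality and the second moment of a Poisson variable then give

$$\mathbb E[Y\mid a]\ge\frac{1+B}4,\qquad\mathbb E[Y^2\mid a]\le(1+B)^2.\tag{16}$$

Let $J_b$ be $J(w)$ for the intensity restricted to the block. By Lemma 1(c) and (d), an anchor exists with probability at least $\min\{1,J_b\}/32$. So

$$\mathbb E[Y]\ge(1+B)\min\{1,J_b\}/128 .$$

For a single block this is at least $F_\rho(w)/128$. Any other regular block lasts more than $4w$, so at least three quarters of its mass lie at distance $w$ or more from its end. Hence $J_b\ge\frac34B\rho w\ge\frac34$, and $\mathbb E[Y]\ge B/256$.

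Let $G_s$ be the mean rate of collisions in short blocks, and $G_r$ the mean value of regular blocks per unit time. By (14),

$$G_s+G_r\ge2^{-12}\Lambda\Phi .$$

If $G_s\ge2^{-13}\Lambda\Phi$, clean collisions already prove (4). Assume from now on that $G_r\ge2^{-13}\Lambda\Phi$.

### B. The motion of the hand

Let $Z(u)$ be the number of steps in $(0,u]$ divided by $n$, and let $\mathcal M$ be the number of matches in $(0,T]$. Every step is a placement or a decrement, and there are at most $\mathcal M$ of each. Therefore $Z(T)\le2\mathcal M/n$.

Call a time $a$ *bad* if some $u\in(a,T]$ satisfies

$$Z(u)-Z(a)>\max\{1,(u-a)/\theta\}.\tag{17}$$

Consider a steady block that ends by time $T$ and has a clean anchor $a>w$. Suppose that, after $a$, its content first leaves the ring at a time $u$ within the block. The hand has then visited its slot at least $\min\{2+N(a,u),\,C+1\}$ times in $(a,u]$; the second term covers a saturated counter. Hence

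$$Z(u)-Z(a)>\min\{1+N(a,u),\,C\}.$$

By (15) and $(u-a)/\theta\le\ell\le C$, the time $a$ is bad. So *if $a$ is not bad, the block produces at least $Y$ matches*.

Partition time into *cells* of length $\theta$, and call a cell bad if it contains a bad time. Take the first bad cell, a bad time $a$ in it, and $u$ as in (17). The interval $[a,u]$ meets at most $(u-a)/\theta+2\le3(Z(u)-Z(a))$ cells. Discard these cells and repeat. The chosen intervals are disjoint, so

$$\#\{\text{bad cells}\}\le3Z(T)\le6\mathcal M/n.\tag{18}$$

### C. Conclusion of the proof

The bad cells depend on the traffic, so we must show that a few cells cannot carry most of the value.

Let $X$ be the total value of the blocks anchored in a given cell. Its mean is $\mu=\theta G_r\ge2^{-11}C$. Since $X$ is a sum over a Poisson process of contents, its variance is the expected sum of their squared contributions.

If a content has several blocks, its regular ones last more than $\ell w/4\ge\theta/8$. A cell therefore meets at most 10 regular blocks of any content. By (16), $\mathbb E[Y^2]\le9\ell\,\mathbb E[Y]$. Thus

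$$\operatorname{Var}X\le90\ell\mu\le\mu^2,$$

where the last step uses $C\Phi\ge2^{22}$.

Let $N_T\sim T/\theta$ be the number of cells inside $(w,T-\ell\theta]$, and let $\zeta$ be the expected fraction of them that are bad. Unclean anchors carry at most a quarter of the expected value. By the Cauchy–Schwarz inequality, bad cells carry expected value at most $N_T\sqrt{\zeta\,\mathbb E[X^2]}$. Therefore

$$\mathbb E[\mathcal M]\ge N_T\,\mu\,\big(3/4-\sqrt{2\zeta}\big).\tag{19}$$

If $\zeta\le1/8$, then (19) gives $\mathbb E[\mathcal M]\ge2^{-13}CN_T$. Otherwise (18) gives $\mathbb E[\mathcal M]\ge CN_T/96$. In both cases $p_{\rm match}\ge2^{-15}\Phi$, which proves (4).

### D. Implementation with few bits

For $M=C$, replace each name by a *key* made of its first $\lceil3\log_2C\rceil$ binary digits. For each held key, cache the most recently requested content with that key. This is a bit policy with $O(C\log C)$ bits and $\varepsilon\le C^{-2}$. The proof above applies unchanged to key matches, since other requests with the same key can only raise a counter.

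A key match fails to be a hit only if the previous request with that key was for another content. Let $t_0=C^2/\Lambda$.

- If that request is more than $t_0$ old, the key has been held throughout. There are at most $CT/t_0$ such matches.
- The expected number of the remaining failures is at most $\Lambda T\cdot\Lambda t_0/C^3$.

The total is at most $2\Lambda T/C$. ∎

## Appendix D. Proof of Theorem 3

Put $w=C/\Lambda\asymp c$. Since

$$\int_0^\infty v^{-\beta}(1-e^{-v^2})\,dv=\frac{\Gamma((3-\beta)/2)}{\beta-1},$$

the right side of (8) is asymptotic to

$$\frac1{\mathbb E[V]}\,\mathbb E\int_0^\infty V\lambda(u)\big(1-e^{-wV^2q(u)}\big)\,du.\tag{20}$$

Call a content *critical* if $\delta\le wV^2\le1/\delta$. The other contents contribute

$$O\big((\delta^{(3-\beta)/2}+\delta^{(\beta-1)/2})\,w^{(\beta-1)/2}\big)$$

to (20). By (10) and $\bar h\le V$, the same bound holds for their contribution to $p_{\rm hit}$ under any list policy.

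For fixed $\delta$, critical contents generate a fraction $O(w^{(\beta-1)/2})$ of all requests. We can therefore choose $U$ with $\lambda(U)>0$ such that ages above $U$ contribute an arbitrarily small multiple of $w^{(\beta-1)/2}$. It suffices to treat critical contents at ages up to $U$, with $\delta$ and $U$ fixed.

Below, $T\to\infty$ is taken first. The $o(1)$ terms are uniform over policies and critical volumes.

### A. Upper bound

We use the notation of Appendix B-C. Put $t_0=w^{1/4}$ and

$$w^*=\frac1T\iint_{0<a<b\le T,\ b-a\le t_0}g(a,b)\,da\,db .$$

We already know that $w^*\le w/\eta$. We first improve this to

$$w^*\le(1+o(1))\,w,\tag{21}$$

by showing that ordinary contents are listed for about as long as one-timers.

Fix $V_0$ and $\xi>0$, and tag a content with $V\le V_0$. Given that its last request before $b$ occurs at $a$, let $g_\tau(a,b)$ be the probability that it is listed just before $b$. Let $d(\tau,a)$ be the probability that it has been recognized at or before $a$.

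In the shadow run, request $a$ is listed just before $b$ with probability at most $g_\tau(a,b)+d(\tau,a)$. This run differs from the one defining $g(a,b)$ only in that one-timers have rate $\Lambda_1+\nu$ before $a$. The KL divergence between the two is at most $\int r^2/\Lambda_1=O(w)$. The triangle inequality gives $\sqrt{Q(E)}\le\sqrt{P(E)}+\|\sqrt p-\sqrt q\|_2$ for any two laws, and so

$$g(a,b)\le(1+\xi)\big(g_\tau(a,b)+d(\tau,a)\big)+O(w).\tag{22}$$

Multiply (22) by $\gamma\nu(a)$. Integrate over $\tau$, over $V\le V_0$, and over the pairs in the definition of $w^*$. The left side becomes $\gamma\,\mathbb E[V;V\le V_0]\,Tw^*$. The terms on the right are bounded as follows.

- The total time spent by names in the list is at most $CT$. A request is followed by no other within $t_0$ with probability at least $e^{-V_0\lambda(0)t_0}$. So the integral of $g_\tau$ is at most $(1+o(1))CT$.
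- The integral $\int\nu(a)\,d(\tau,a)\,da$ counts requests at or after the first recognition, so it is at most $(1+V)\,d(\tau)$. By (13), this term contributes $O(\gamma Twt_0)$.
- The last term also contributes $O(\gamma Twt_0)$.

Since $t_0\to0$, and since $V_0$ and $\xi$ are arbitrary, (21) follows.

Now tag a critical content and truncate its intensity at an age $u\le U$. Here $\nu/\Lambda_1=o(1)$ and $e(\tau)=O(1/C)$. By Pinsker's inequality, passing to the modified traffic of Appendix B-C changes probabilities by $o(1)$.

The first recognition links two consecutive tagged requests. A gap longer than $t_0$ between consecutive tagged requests has probability at most $Ve^{-V\lambda(U)t_0}=o(1)$. We may thus consider only linked pairs with $b-a\le t_0$.

Given the shadow run, tags are independent with probabilities $p_t=\nu(t)/\Lambda_1$. By the Harris inequality, the probability that no such pair has both ends tagged is at least

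$$\prod(1-p_ap_b)=\exp\Big\{-(1+o(1))\sum p_ap_b\Big\}.$$

The expectation of this sum, integrated over $\tau$ and divided by $T$, is at most $V^2q(u)\,w^*$. By Jensen's inequality and (21), the average probability of recognition by age $u$ is at most $1-e^{-wV^2q(u)}+o(1)$.

All hits but one come strictly after the first recognition, and $1=o(V)$. Integrating against $V\lambda(u)\,du$ gives the upper bound (20).

### B. Lower bound

We repeat Appendix C with

$$n=\lceil\delta C\rceil,\qquad\theta=w^{1-\beta/4},$$

and with collisions defined by the distance $w'=(1-2\delta)w$. A collision is now clean if fewer than $C-n$ other requests precede it within time $w'$.

Each critical content has one block, consisting of the ages up to $U$. Its anchor is its first collision. Its value is the number of later requests in the block if (15) holds, and 0 otherwise.

*Anchors.* Cut $[0,u]$ into intervals of length $w^{3/4}$, each of mass $o(1)$. The probability that an interval contains exactly two requests, at distance at most $w'$, is $1-o(1)$ times its mean number of such pairs. These means sum to $w'V^2q(u)-o(1)$. By independence, an anchor occurs by age $u$ with probability at least $1-e^{-w'V^2q(u)}-o(1)$.

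*Cleanliness.* The number of requests in time $w'$ has mean $(1-2\delta)C$ and variance at most $C+\gamma w^2\mathbb E[V^2]/L=O(C)$. By Chebyshev's inequality, an anchor is clean with probability $1-o(1)$.

*Steadiness.* We have $\theta V\lambda(U)\asymp w^{(2-\beta)/4}\to\infty$. For any fixed $k>0$, the process $\exp\{k((u-a)/\theta-N(a,u])\}$ is therefore eventually a supermartingale. So (15) fails with probability at most $e^{-k}$, and hence with probability $o(1)$.

*Bad cells.* Since $U/\theta\le C$ eventually, the argument following (17) applies. By Theorem 1, $p_{\rm hit}=O(w^{(\beta-1)/2})$. By (18), the expected fraction of bad cells is

$$O(\theta\Lambda p_{\rm hit}/n)=O(w^{(\beta-2)/4})=o(1).$$

The value of a cell has mean $\mu\asymp Cw^{(\beta-2)/4}$ and variance $O(w^{-1/2}\mu)$. This variance is $o(\mu^2)$, because $Cw\to\infty$. As in (19), bad cells carry a vanishing fraction of the value.

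The hit probability is thus at least $1-o(1)$ times (20), restricted to critical contents and to ages up to $U$, with $w'$ in place of $w$. Letting $U$ exhaust the support of $\lambda$, and then $\delta\to0$, completes the proof. ∎
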